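\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\lm}{\lambda_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the largest eigenvalues of Chatterjee's and Spearman's correlation matrices under independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang (2023) proved that Chatterjee's and Spearman's correlations of two independent variables are asymptotically independent, and combined them into a max-type test. We establish the spectral counterpart of this result for $n$ observations of $p$ mutually independent continuous variables, with $p/n\to\gamma\in(0,\infty)$. First, we show that the largest eigenvalue of Chatterjee's correlation matrix, symmetrized by averaging the two directions, obeys the Tracy--Widom law. Second, we show that it is asymptotically independent of the largest eigenvalues of Spearman's and Kendall's matrices computed from the same data. Together with Bao's limit theorems for those two matrices, this yields distribution-free max-type tests of mutual independence whose limiting null distribution function is the square of the Tracy--Widom distribution function.
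\end{abstract}

\section{Introduction}
Rank correlations are often computed many at a time. In a gene expression study, for example, the object of interest is a matrix of pairwise correlations whose dimension is comparable to the sample size. Its largest eigenvalue is a standard statistic for deciding whether some group of variables is dependent. Matrices built from Spearman's or Kendall's correlation need no moment assumptions, but they can miss associations that are not monotone.

Chatterjee (2021) proposed a rank correlation without this defect \cite{chatterjee}. Sort $n$ observations of a continuous pair $(X,Y)$ by the value of $X$, and let $R_1,\dots,R_n$ be the ranks of the corresponding values of $Y$. The coefficient is
\[
\xi_n(X,Y)=1-\frac{3\sum_{i=1}^{n-1}|R_{i+1}-R_i|}{n^2-1}.
\]
Its population limit vanishes only under independence, although its power against weak smooth alternatives is low \cite{sdh}. Zhang (2023) therefore combined it with Spearman's correlation, after proving that the two are asymptotically jointly normal and independent under the null hypothesis \cite{zhang}. That paper suggests gene and protein networks as applications. A sequel treats Kendall's correlation and both directions of $\xi_n$ \cite{zhangext}.

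Now suppose that we have $n$ i.i.d.\ observations of $(X_1,\dots,X_p)$. Let $\Xi$ be the $p\times p$ matrix with unit diagonal and
\[
\Xi_{ab}=\tfrac12\{\xi_n(X_a,X_b)+\xi_n(X_b,X_a)\},\qquad a\ne b,
\]
and let $S$ and $K$ be Spearman's and Kendall's sample correlation matrices. We work under the assumption
\begin{equation}\tag{H}
X_1,\dots,X_p\ \text{are continuous and mutually independent, and}\ \ p/n\to\gamma\in(0,\infty).
\end{equation}
Under (H), the spectra of $S$ and $K$ are of Marchenko--Pastur type \cite{baizhou,blr}, and Bao (2019) proved Tracy--Widom limits for their largest eigenvalues \cite{baoK,baoS}. Dong, Han \& Yao (2025) found that the spectrum of $\Xi$ follows a semicircle law instead, and obtained central limit theorems for linear spectral statistics \cite{dhy}. See \cite{dhy2} for the limiting spectra of other consistent rank correlations. Results on the spectrum as a whole do not describe individual extreme eigenvalues, and two questions remain.

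\begin{itemize}
\item[(1)] Where is the largest eigenvalue of $\Xi$, and what is its limiting distribution?
\item[(2)] Does the independence found by Zhang persist for the largest eigenvalues of $\Xi$ and $S$?
\end{itemize}

To our knowledge neither question has been answered, and we answer both under (H). The statistic
\begin{equation}\label{T}
T_\xi=p^{2/3}\left\{\sqrt{5n/p}\,\big(\lm(\Xi)-1\big)-2\right\}
\end{equation}
converges to the Tracy--Widom distribution $F_1$. It is asymptotically independent of the largest eigenvalues of $S$ and $K$, taken on their natural scale $n^{-2/3}$.

The same limit is known for Wigner matrices \cite{sosh,eyy} and for matrices with suitably decaying correlations \cite{aeks}. Here, however, about $p^2/2$ entries are generated by only $p$ permutations. We use the resolvent method of \cite{eyy,ekyy} and replace one variable at a time, as in \cite{py,baoK}. The main new work is to show that a row of $\Xi$, given all the other variables, imitates a vector with independent entries accurately enough for this method. For question (2) we build on Zhang's observation that a ranking can be monotone overall and irregular locally \cite{zhang}. A local shuffle of the ranks hardly moves $S$ and $K$, yet it produces an asymptotically independent copy of $T_\xi$.

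Section 2 derives the Tracy--Widom limit. Section 3 studies local shuffles and proves asymptotic independence. Section 4 describes the resulting tests, and Section 5 discusses limitations. The longest proof is in the Appendix.

\section{Limiting distribution of the largest eigenvalue}
Assume (H), and let $\pi_a(i)$ be the rank of the $i$th observation of $X_a$. Then $\pi_1,\dots,\pi_p$ are independent and uniform on the symmetric group $\Sn$.

An event holds \emph{with high probability} if its complement has probability $O(n^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\delta Y$ with high probability for every $\delta>0$, uniformly in all indices and spectral parameters. The variables that we estimate have $L^q$ norms $O_q(n^C)$, with $C$ independent of $q$. For deterministic $Y\ge n^{-C}$, the relation $X\prec Y$ is therefore equivalent to $\|X\|_q\prec Y$ for all $q$, and it is preserved by conditional expectations.

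By a \emph{kernel} we mean a real function $f=O(n^C)$ on $\Sn\times\Sn$ with two properties. First, $f(\pi\tau,\pi'\tau)=f(\pi,\pi')$ for all $\tau$. Second, $f(\cdot,\pi')$ is a sum of functions each involving a bounded number of the values $\pi(i)$. We regard $f$ as a random variable by taking $\pi,\pi'$ independent and uniform. Fixing either argument does not change its law. We also regard $f$ as an integral operator on $L^2(\Sn)$, with composition
\[
(f*g)(\pi,\pi')=\E_{\pi''}f(\pi,\pi'')g(\pi'',\pi').
\]
Let $\|f\|_\circ$ be its operator norm on functions of mean zero. For a symmetric kernel and large $n$,
\begin{equation}\label{mult}
\|f\|_\circ\le \|f\|_2/\sqrt{n-1}.
\end{equation}
This is the multiplicity argument used in \cite{gowers}. The operator annihilates the sign function, its eigenspaces are representations of $\Sn$, and every irreducible representation other than the trivial and sign representations has dimension at least $n-1$. Since $\|f\|_2$ is the Hilbert--Schmidt norm, \eqref{mult} follows. We call a symmetric kernel \emph{regular} if
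\[
\E f=0,\qquad f\prec1,\qquad f*f\prec n^{-1}.
\]

We next express $\xi(\pi_a,\pi_b)=\xi_n(X_a,X_b)$ through inner products. For an array $x$ indexed by the two-element subsets $e$ of $\{1,\dots,n\}$, put $x_\pi(e)=x(\pi e)$. The space of arrays splits into inequivalent absolutely irreducible parts $V_0\oplus V_1\oplus V_2$, of dimensions $1$, $d_1=n-1$ and $d_2=n(n-3)/2$. Here $V_0\oplus V_1$ consists of the arrays $g(r)+g(s)$. If $x$ has row sums $x_{r\cdot}$ with average $\bar x$, its components satisfy
\begin{equation}\label{proj}
|x^{(0)}|^2\le\bar x^2,\qquad |x^{(1)}|^2=\frac1{n-2}\sum_r(x_{r\cdot}-\bar x)^2 .
\end{equation}
For $u,x\in V_\ell$ and $y,v\in V_k$, Schur's relations give
\begin{equation}\label{schur}
\E_\pi\ip{u}{x_\pi}\ip{y_\pi}{v}=\one\{k=\ell\}\,\ip xy\ip uv/d_\ell .
\end{equation}
Let $A(\{r,s\})=\one\{|r-s|=1\}$ and $B(\{r,s\})=|r-s|/n$. By \eqref{proj}, the arrays
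\[
u^1=\sqrt n A^{(1)},\qquad u^2=A^{(2)}/\sqrt n,\qquad v^1=B^{(1)}/n,\qquad v^2=B^{(2)}/n
\]
have bounded norms. Since $\xi=1-3n\ip{A_\pi}{B_{\pi'}}/(n^2-1)$ has mean zero,
\begin{equation}\label{xi}
\xi(\pi,\pi')=-\frac{3n^{3/2}}{n^2-1}\left\{\ip{u^1_\pi}{v^1_{\pi'}}+n\ip{u^2_\pi}{v^2_{\pi'}}\right\}.
\end{equation}
As $|\xi|\le1$, it follows that
\begin{equation}\label{angle}
\ip{u^2_\pi}{v^2_{\pi'}}=O(n^{-1/2})\quad\text{for all }\pi,\pi'.
\end{equation}
By \eqref{schur}--\eqref{angle}, the two directions of $\xi$ have covariance $O(n^{-2})$. Each has variance $(n-2)(4n-7)/\{10(n+1)(n-1)^2\}$ \cite{zhangsym}. Their sum therefore has variance
\begin{equation}\label{var}
\omega_n^2=\frac4{5n}\{1+O(n^{-1})\},
\end{equation}
and we put $w(\pi,\pi')=\{\xi(\pi,\pi')+\xi(\pi',\pi)\}/\omega_n$.

With Section 3 in mind, we treat two versions of $w$ at once. A deterministic sequence of pairs $\sigma,\tau\in\Sn$ is \emph{admissible} if $\ip{A_\sigma}{A_\tau}=O(1)$. This means that only boundedly many pairs of ranks become consecutive under both $\sigma$ and $\tau$. Set
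\[
w_1(\pi,\pi')=w(\sigma\pi,\sigma\pi'),\qquad w_2(\pi,\pi')=w(\tau\pi,\tau\pi'),\qquad \mu_r=w_i^{*r}(\pi,\pi).
\]
The number $\mu_r$ depends on neither $i$ nor $\pi$.

\begin{Lem}\label{kernel}
For an admissible pair and $i,j\in\{1,2\}$, the following hold.
\begin{itemize}
\item[(a)] $\|w_i\|_\circ=O(n^{-1})$. For fixed $r\ge1$, any $*$-product of $r$ factors from $\{w_1,w_2\}$ is $O_\prec(n^{1-r})$.
\item[(b)] $\mu_3=O(n^{-3/2})$, $\mu_4=O(n^{-2})$ and $\E w_1w_2=O(n^{-1})$.
\item[(c)] The kernels $w_i$, $nw_i^{*2}$, $n^2w_i^{*3}$ and $w_iw_j-\E w_iw_j$ are regular.
\end{itemize}
\end{Lem}

\begin{proof}
We first show that
\begin{equation}\label{inner}
\ip{x_\pi}{y_{\pi'}}\prec n^{-1}\qquad\text{for }x,y\in\{u^2,v^2\}.
\end{equation}
A transposition changes $\xi$ by $O(1/n)$, so Azuma's inequality gives $\xi\prec n^{-1/2}$. By \eqref{xi}, this settles the case $x\ne y$.

Next, $n\ip{u^2_\pi}{u^2_{\pi'}}=\ip{A_\pi}{A_{\pi'}}+O(1)$, and $\ip{A_\pi}{A_{\pi'}}$ counts the common edges of two random paths. Any $k$ specified edges of the first path lie in the second with probability at most $\{2/(n-2k)\}^k$. All moments of the count are therefore bounded.

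Finally, let $g_t(r)=\one\{r\le t\}-t/n$ and $C^t(\{r,s\})=g_t(r)g_t(s)$. Since $B(\{r,s\})=n^{-1}\sum_t(g_t(r)-g_t(s))^2$, we have $B^{(2)}=-2n^{-1}\sum_t(C^t)^{(2)}$. The row sums of $C^t$ are bounded, so its component in $V_0\oplus V_1$ has bounded norm. By Azuma's inequality again,
\[
2\ip{C^t_\pi}{C^{t'}_{\pi'}}=\Big(\sum_ig_t(\pi(i))g_{t'}(\pi'(i))\Big)^2+O(n)\prec n .
\]
This proves \eqref{inner}, which remains true when fixed permutations are applied to $x$ and $y$.

By \eqref{schur} and \eqref{xi}, the part of an $r$-fold product coming from $V_1$ is $O(n^{1-r})$. The part coming from $V_2$ is $n^{2-r}$ times a bounded linear combination of inner products as in \eqref{inner}. The same formulas give $\|w_i\|_\circ=O(1/d_1+n/d_2)$, proving (a).

For (b), write $u=u^2$ and $v=v^2$. The contribution of $V_2$ to $\mu_3$ is $O(n^{-1})$ times
\[
\tr(uv^{\top}+vu^{\top})^3=2\ip uv^3+6\ip uv|u|^2|v|^2=O(n^{-1/2}),
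\]
and that of $V_1$ is $O(n^{-2})$. Also $\mu_4\le\|w\|_\circ^2\|w\|_2^2$. Lastly,
\[
|\E w_1w_2|\le C\big(n^{-1}+|\ip{u_\sigma}{u_\tau}|+|\ip{u_\sigma}{v_\tau}\ip{v_\sigma}{u_\tau}|\big)=O(n^{-1})
\]
by admissibility and \eqref{angle}.

The first three kernels in (c) are regular by (a). For $f=w_iw_j-\E w_iw_j$ we have
\[
f*f=(w_i*w_i)(w_j*w_j)+(w_i*w_j)(w_j*w_i)+\kappa_4,
\]
where $\kappa_4(\pi',\pi'')$ is the joint cumulant, over $\pi$, of $w_i(\pi,\pi')$, $w_j(\pi,\pi')$, $w_i(\pi,\pi'')$ and $w_j(\pi,\pi'')$. It remains to show that $\kappa_4=O(1/n)$ uniformly.

View $\pi$ as a set of cells in an $n\times n$ table. Up to an additive constant, each of the four variables is $n^{-1/2}\sum_\alpha c_\alpha\one\{\alpha\subset\pi\}$ with bounded coefficients. Here $\alpha$ runs over pairs of cells whose two rows, or whose two columns, are adjacent in one of boundedly many fixed paths. There are $O(n^3)$ such pairs. Link two pairs if they share a row or a column. Given boundedly many pairs, the number of pairs that are linked to them and contain $t$ new cells is $O(n^t)$. Hence there are $O(n^{v+c})$ quadruples with $v$ distinct cells and $c$ linked components. It suffices to show that the four indicators of such a quadruple have joint cumulant $O(n^{1-v-c})$. Bounds of this kind are due to F\'eray \cite{feray}, and we include a short proof.

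A set of $t$ cells lies in $\pi$ with probability $0$ or $(n-t)!/n!=\E Z^{-t}$, where $Z$ has the Gamma$(n+1)$ law. The joint moments of the indicators are thus expectations of formal conditional moments, equal to $0$ or $Z^{-t}$, which factorize over the components. Apply the law of total cumulance, which is an algebraic identity. Conditional cumulants involving two components vanish. What remains is a bounded combination of joint cumulants of $Z^{-t_1},\dots,Z^{-t_k}$ with $c\le k\le4$ and $\sum t_l\ge v$.

Put $\Delta=Z/(n+1)-1$, whose cumulant of order $r$ is $O(n^{1-r})$. By the formula for cumulants of products, any $k$ fixed polynomials in $\Delta$ have joint cumulant $O(n^{1-k})$. Moreover, $(1+\Delta)^{-t}$ differs from its Taylor polynomial of degree five by $O(n^{-3})$ in $L^4$. Each cumulant above is therefore $O(n^{1-k-\sum t_l})$, as required.
\end{proof}

\begin{Rem}
Entries of $\Xi$ indexed by the edges of a forest are exactly independent. This fails on cycles. For instance, the product of $w$ around a four-cycle has mean $\mu_4>0$. Lemma \ref{kernel} quantifies this dependence.
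\end{Rem}

Let $H_i$ be the matrix with zero diagonal and off-diagonal entries $w_i(\pi_a,\pi_b)/\sqrt p$. Our next lemma describes the two largest eigenvalues jointly. Its proof, given in the Appendix, consists of moment bounds for one row, a local semicircle law at the edge, and a comparison with two independent Gaussian matrices.

\begin{Lem}\label{pair}
Under \textup{(H)}, for an admissible pair and all real $x_1,x_2$,
\[
P\big(p^{2/3}(\lm(H_i)-2)\le x_i,\ i=1,2\big)\to F_1(x_1)F_1(x_2).
\]
\end{Lem}

Admissible pairs are constructed at the start of Section 3. Since $\Xi-I$ has the law of $\omega_n\sqrt p\,H_1/2$, Lemma \ref{pair} and \eqref{var} answer our first question.

\begin{Thm}\label{tw}
If $X_1,\dots,X_p$ are continuous and mutually independent and $p/n\to\gamma\in(0,\infty)$, then the statistic \eqref{T} satisfies
\[
P(T_\xi\le x)\to F_1(x)\qquad\text{for every real }x.
\]
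In particular, $\lm(\Xi)\to1+2\sqrt{\gamma/5}$ in probability.
\end{Thm}

\section{Chatterjee's and Spearman's matrices: what does a local shuffle change?}
Fix a prime $q\ge5$ and divide the ranks into consecutive blocks of length $q$. For $1\le j\le(q-1)/2$, define
\[
\sigma_j(qk+t+1)=qk+(jt\bmod q)+1,\qquad 0\le t<q,\quad 0\le k<\lfloor n/q\rfloor,
\]
and let $\sigma_j$ fix the remaining ranks. Thus $\sigma_1$ is the identity, and no rank moves by more than $q$.

Any two of these shuffles form an admissible pair. Two ranks in one block become consecutive under $\sigma_j$ only if $j(t-t')\equiv\pm1\pmod q$, and this holds for at most one of our values of $j$. Two ranks in different full blocks become consecutive only if the lower one has $jt\equiv-1$, which again determines $j$. At most $q$ consecutive pairs involve the remaining ranks.

Let $S^{(j)}$, $K^{(j)}$ and $T_\xi^{(j)}$ be computed from $\sigma_j\pi_1,\dots,\sigma_j\pi_p$. By Lemma \ref{pair}, the variables $T_\xi^{(j)}$ are asymptotically pairwise independent. The other two matrices hardly change.

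\begin{Lem}\label{shuffle}
Under \textup{(H)}, for fixed $q$ and $j$, we have $\|S^{(j)}-S\|+\|K^{(j)}-K\|=O_P(n^{-3/4})$ in operator norm.
\end{Lem}

\begin{proof}
Both correlations have the form $\ip{v_\pi}{v_{\pi'}}$ for a unit vector $v$. With $\delta=v_{\sigma_j}-v$, the shuffle changes an entry by the centered symmetric kernel
\[
h(\pi,\pi')=\ip{\delta_\pi}{v_{\sigma_j\pi'}}+\ip{v_\pi}{\delta_{\pi'}}.
\]
We claim that $\|h\|_\infty=O(n^{-1})$ and $\|h\|_2=O(n^{-3/2})$.

For Spearman's correlation, $v$ is the standardized vector of ranks. It lies in an irreducible representation of dimension $n-1$, and $|\delta|=O(1/n)$. The claim follows from Schur's relations.

For Kendall's correlation, $v(r,s)=\operatorname{sgn}(r-s)/\sqrt{n(n-1)}$. Each row of $\delta$ has $O(1)$ nonzero entries, each of size $O(1/n)$. This gives the bound on $\|h\|_\infty$, and also $|\delta|^2=O(1/n)$. Antisymmetric arrays split into irreducible parts of dimensions $n-1$ and $(n-1)(n-2)/2$. The first component of $\delta$ has entries $(\delta_{r\cdot}-\delta_{s\cdot})/n$, so its squared norm is $O(n^{-2})$. Schur's relations again give $\|h\|_2^2=O(n^{-3})$.

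Let $\Delta$ be either difference of matrices. Group the closed walks of length four by their number of distinct vertices, and use \eqref{mult}. This gives
\[
\E\tr\Delta^4\le p^4\|h\|_\circ^2\|h\|_2^2+2p^3\|h\|_2^4+p^2\|h\|_\infty^2\|h\|_2^2=O(n^{-3}).\qedhere
\]
\end{proof}

Since $n^{-3/4}=o(n^{-2/3})$, we can now answer the second question. The result covers all bounded functions of $S$ and $K$ that are Lipschitz on the Tracy--Widom scale.

\begin{Thm}\label{indep}
Assume \textup{(H)}. Let $\varphi_n$ be real functions of two symmetric $p\times p$ matrices such that $|\varphi_n|\le1$ and, for a constant $C$,
\[
|\varphi_n(M,N)-\varphi_n(M',N')|\le Cn^{2/3}\big(\|M-M'\|+\|N-N'\|\big).
\]
Then, for every real $x$,
\[
\E\big[\one\{T_\xi\le x\}\,\varphi_n(S,K)\big]-F_1(x)\,\E\varphi_n(S,K)\to0 .
\]
\end{Thm}

\begin{proof}
Put $J_j=\one\{T^{(j)}_\xi\le x\}-F_1(x)$ and $k=(q-1)/2$. A shuffle preserves the law of the ranks, so Lemma \ref{shuffle} gives
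\[
\E[J_1\varphi_n(S,K)]=\E[J_j\varphi_n(S^{(j)},K^{(j)})]=\E[J_j\varphi_n(S,K)]+o(1).
\]
By Lemma \ref{pair}, $\E J_jJ_l\to0$ for $j\ne l$. Averaging over $j$, we obtain
\[
\limsup_n\big|\E[J_1\varphi_n(S,K)]\big|\le\limsup_n\Big\|\frac1k\sum_{j=1}^kJ_j\Big\|_2\le k^{-1/2}.
\]
The prime $q$ is arbitrary, so the limit is zero.
\end{proof}

\section{A new test for mutual independence}
Put $d=(1+\sqrt{p/n})^2$ and $b=n^{2/3}(p/n)^{1/6}d^{-2/3}$, and define
\[
T_S=b\{\lm(S)-d\},\qquad T_K=\tfrac32b\{\lm(K)-\tfrac13-\tfrac23d\}.
\]
Bao proved that, under (H), each of these statistics converges in distribution to $F_1$. The result for $T_K$ is in \cite{baoK}, and that for $T_S$ is in the companion preprint \cite{baoS}. We use them only in this section. Following the construction of \cite{zhang}, let
\[
I_{n,p}=\max\{T_\xi,T_S\}.
\]

\begin{Cor}
Under \textup{(H)}, $P(T_\xi\le x,\,T_S\le y)\to F_1(x)F_1(y)$ for all real $x,y$. Hence
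\[
P(I_{n,p}>x)\to1-F_1(x)^2 .
\]
The same statements hold with $T_K$ in place of $T_S$.
\end{Cor}

\begin{proof}
Theorem \ref{indep} applies to bounded Lipschitz functions of $T_S$ or $T_K$. Approximate the indicator of $(-\infty,y]$ from both sides, and use the continuity of $F_1$.
\end{proof}

The test is distribution-free, and $1-F_1(I_{n,p})^2$ is an asymptotically valid p-value that requires no resampling.

\begin{Rem}
Suppose that the variables include a fixed finite group with a fixed joint law. Suppose also that the population version of $\Xi$ for this group has an eigenvalue above $1+2\sqrt{\gamma/5}$, or that the population version of $S$ has one above $(1+\sqrt\gamma)^2$. Consistency of the coefficients and eigenvalue interlacing then give $I_{n,p}\to\infty$ in probability. For example, if $X_1$ is uniform on $[-1,1]$ and $X_2=|X_1|$, Spearman's population correlation is zero while the symmetrized Chatterjee correlation is $5/8$. This single pair is detected with probability tending to one whenever $\gamma<125/256$.
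\end{Rem}

\section{Discussion and conclusions}
For independent continuous variables whose number is proportional to the sample size, the largest eigenvalue of Chatterjee's matrix has Tracy--Widom fluctuations. These are asymptotically independent of those of Spearman's and Kendall's matrices. The proof also explains the independence: $\Xi$ depends on which observations have consecutive ranks, and this information can be replaced almost entirely while $S$ and $K$ barely move.

The results have several limitations. We symmetrize by averaging. The maximum of the two directions, studied in \cite{zhangsym}, has no representation like \eqref{xi} and is not covered. We do not treat ties or the regimes $p/n\to0$ and $p/n\to\infty$. We have not determined the exact detection boundary of the new test, nor examined the accuracy of its p-value in small samples.

\section{Appendix: Proof of Lemma \ref{pair}}
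Take two independent GOE matrices, independent of the permutations, with off-diagonal variance $1/p$. For $\cP\subset\{1,\dots,p\}$, define a pair of \emph{hybrid} matrices as follows. The $i$th one agrees with $H_i$ on $\cP\times\cP$, and with the $i$th GOE matrix elsewhere. All estimates below are uniform in $\cP$.

Let $\E_a$ integrate out $\pi_a$ and the Gaussian entries of row $a$. These operators commute. When only one hybrid is involved, we call it $H$ and its kernel $w$. Put $G=(H-z)^{-1}$. A superscript $(T)$ means that a quantity is computed after deleting the rows and columns in $T$. Such sets always have bounded size. With $x=(\sqrt pH_{ab})_{b\ne a}$, we have the usual identities
\begin{equation}\label{res}
\frac1{G_{aa}}=H_{aa}-z-\frac{x^\top G^{(a)}x}{p},\qquad
G_{ab}=-\frac{G_{aa}(G^{(a)}x)_b}{\sqrt p},\qquad
G^{(a)}_{bc}=G_{bc}-\frac{G_{ba}G_{ac}}{G_{aa}} .
\end{equation}

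\subsection{Moment bounds for one row}
The first lemma uses two copies of a permutation, much as in computations of low-degree likelihood ratios \cite{kwb}.

\begin{Lem}\label{tensor}
Let $f_1,\dots,f_r$ be regular, and let $g$ be a fixed function on $\Sn$ with $\|g\|_4\prec1$. For distinct labels $\mathbf b=(b_1,\dots,b_r)$, put
\[
M(\mathbf b)=\E_\pi\Big[g(\pi)\prod_{j}f_j(\pi,\pi_{b_j})\Big].
\]
Then $\|M(\mathbf b)\|_2\prec n^{-r/2}$ and $\sum_{\mathbf b}M(\mathbf b)^2\prec1$. Moreover, for any function $h$ of $\pi_{b_1},\dots,\pi_{b_r}$, the function $\hat h(\pi)=\E[h\prod_jf_j(\pi,\pi_{b_j})]$ satisfies
\begin{equation}\label{hat}
\|\hat h-\E\hat h\|_2\prec n^{-r/2-1/4}\|h\|_2 .
\end{equation}
\end{Lem}

\begin{proof}
Write $M(\mathbf b)^2$ as an expectation over independent $\pi,\pi'$. Integrating out $\pi_{b_j}$ produces the factor $(f_j*f_j)(\pi,\pi')$. By H\"older's inequality, the integral of $M(\mathbf b)^2$ over any $k$ of the $r$ permutations is $O_\prec(n^{-k})$, uniformly in the values of the others. Taking $k=r$ proves the first claim.

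Now expand a power of $\sum M(\mathbf b)^2$. A tuple with $k$ labels absent from the preceding tuples can be chosen in $O(p^k)$ ways, and integrating out those labels gives $O_\prec(n^{-k})$. Working from the last tuple to the first shows that every moment is $O_\prec(1)$.

Finally, the map $h\mapsto\hat h$ composed with its adjoint is the kernel $\prod_j(f_j*f_j)$, whose $L^2$ norm is $O_\prec(n^{-r})$. Thus \eqref{mult} implies \eqref{hat}.
\end{proof}

\begin{Lem}\label{lde}
Fix $a$ and regular kernels $f,f'$. For each $b\ne a$, let $(x_b,y_b)$ be either $(f(\pi_a,\pi_b),f'(\pi_a,\pi_b))$ or a fixed pair of centered polynomials, possibly zero, in the standardized Gaussian entries at $(a,b)$. Suppose that the vector $g$ and the matrix $\Gamma$ do not depend on the variables integrated by $\E_a$. Let $\Gamma$ have zero diagonal, and let $\varrho$ be the largest Euclidean norm of its rows and columns. Then
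\[
g^\top x\prec|g|,\qquad y^\top\Gamma x\prec\sqrt p\,\varrho .
\]
\end{Lem}

\begin{proof}
We may assume that $g,\Gamma$ are real and that $|g|=\varrho=1$. Expand a conditional moment of even order $k$ according to which labels coincide. A Gaussian label that occurs once makes the term vanish. Fix the repeated labels, and sum over those occurring once by the Cauchy--Schwarz inequality. The squared conditional expectations have sum $O_\prec(1)$ by Lemma \ref{tensor}, applied conditionally on the permutations with repeated labels. By a union bound, this holds for all choices of the repeated labels at once.

For the linear form, each repeated label then contributes $\sum_b|g_b|^j\le1$ for some $j\ge2$. Hence $\E_a(g^\top x)^k\prec1$.

For the bilinear form, a pattern of coincidences is a loopless multigraph with $k$ edges, and the labels occurring once are its leaves. The step above gives a factor at most $\sqrt p$ for each isolated edge, and at most $1$ for each other edge ending in a leaf. Consider any other component. Suppose that it has $v$ vertices that are not leaves, $e$ edges among them, and $l$ leaves. Rows and columns of $\Gamma$ have $\ell^1$ norm at most $\sqrt p$, so summing along a spanning tree gives at most $p^{(v+1)/2}$. Since $e\ge v-1$ and $2e+l\ge2v$, we have $v+1\le e+l$ unless the component is a cycle. A cycle contributes at most $\|\Gamma\|_F^e\le p^{e/2}$. Hence $\E_a(y^\top\Gamma x)^k\prec p^{k/2}$, and Markov's inequality finishes the proof.
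\end{proof}

The conditional covariance of a row is not diagonal. To control this, let $\Sigma_{bc}=w^{*2}(\pi_b,\pi_c)$ for distinct $b,c\in\cP$, and $\Sigma_{bc}=0$ otherwise. For $j=2,3$, define
\begin{equation}\label{t}
t_j=\sum_{b\ne c\in\cP}w^{*j}(\pi_b,\pi_c)G_{bc}=-n^{1-j}\sqrt p\sum_{b\in\cP}G_{bb}U_{j,b},\qquad U_{j,b}=\frac{y^\top G^{(b)}x}{p}.
\end{equation}
Here $x$ is the standardized row $b$, and $y_c=n^{j-1}w^{*j}(\pi_b,\pi_c)\one\{c\in\cP\}$. The second expression follows from \eqref{res}.

\begin{Lem}\label{cov}
We have $\E\|\Sigma\|\prec n^{-1/2}$. Suppose further that $G^{(T)}_{bc}-m\delta_{bc}\prec L$ for all bounded $T$, with deterministic $|m|\le1$ and $n^{-1/2}\le L\le1$. Then, for $H$ and its minors,
\[
U_{2,b}\prec L,\qquad t_2\prec\sqrt nL,\qquad \sqrt n\,t_3=cm^2+O_\prec(L),
\]
where $c$ is real, deterministic and bounded.
\end{Lem}

\begin{proof}
The matrix $\Sigma$ is four times the average, over subsets $I\subset\cP$, of its restriction to $I\times(\cP\setminus I)$. Given the permutations outside $I$, the rows $r_b$ of this block are independent. For independent positive semidefinite matrices $Y_b$ of order at most $p$, we have \cite{tropp}
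\[
\E\Big\|\sum Y_b\Big\|\le2\Big\|\sum\E Y_b\Big\|+C\log p\;\E\max_b\|Y_b\| .
\]
Take $Y_b=r_br_b^\top$, so that $\|Y_b\|\prec1/n$. The conditional mean of $Y_b$ has entries $w^{*4}(\pi_c,\pi_d)$. These equal $\mu_4$ on the diagonal and are $O_\prec(n^{-3})$ elsewhere, so the conditional mean has norm $O_\prec(n^{-2})$. This proves the first claim.

By Lemma \ref{lde}, $U_{j,b}=mp^{-1}\sum_cy_cx_c+O_\prec(L)$. Given $\pi_b$, the summands are independent. Hence
\[
U_{j,b}=m\,\frac{|\cP|-1}{p}\,n^{j-1}\mu_{j+1}+O_\prec(L).
\]
The other claims follow from Lemma \ref{kernel}(b) and \eqref{t}.
\end{proof}

\subsection{The local law at the edge}
With these inputs, we can follow the scheme of \cite{ekyy}.

\begin{Lem}\label{local}
For every hybrid, $G_{ab}(z_0)+\delta_{ab}\prec n^{-1/3}$ at $z_0=2+in^{-2/3}$. For every $\delta>0$, $\lm(H)\le2+n^{-2/3+\delta}$ with high probability.
\end{Lem}

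\begin{proof}
We consider $z=2+\kappa+i\eta$ with $0\le\kappa\le n$ and $n^{-2/3}\le\eta\le n$. With high probability, all quantities below are Lipschitz in $z$ with constant $n^C$. Bounds that hold at each $z$ therefore hold at all $z$ simultaneously, by a net argument.

Let $m$ be the Stieltjes transform of the semicircle law. It satisfies
\[
m^2+zm+1=0,\qquad |m|\le1,\qquad |m|\asymp|z|^{-1},\qquad \im m\le C\eta/\sqrt{\kappa+\eta}.
\]
Put $s=p^{-1}\tr G$ and $\Lambda=\max_{a,b}|G_{ab}/m-\delta_{ab}|$. Since $\|H\|\prec\sqrt n$, we have $\Lambda\prec n^{-1/2}$ when $\eta=n$.

\emph{Step 1: stability.} The two roots of the equation for $m$ are at distance $\alpha=|z^2-4|^{1/2}$, which increases with $\eta$. If $|s^2+zs+1|\le\beta\le1$ on the vertical segment from $z$ up to height $n$, then
\begin{equation}\label{stab}
|s-m|\le6\min\{\sqrt\beta,\beta/\alpha\},\qquad\text{and hence}\qquad |s/m-1|\le C\sqrt\beta .
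\end{equation}
Indeed, if $\alpha^2\le4\beta$, then $s$ is within $\sqrt\beta$ of a root, so $|s-m|\le3\sqrt\beta$. Otherwise $|s-m|=\alpha/2$ is impossible on the segment. By continuity $|s-m|<\alpha/2$, and so $|s-m|\le2\beta/\alpha$.

\emph{Step 2: a weak bound.} Let $n^{-1/3}\le L\le n^{-1/20}$ and $\psi^2=n^{-1/3}L$. On the event $\Lambda\le2L$, the minors satisfy $\Lambda^{(T)}=O(L)$ by \eqref{res}. Therefore
\[
\sum_c|G^{(a)}_{bc}|^2=\im G^{(a)}_{bb}/\eta\le Cp\psi^2 .
\]
Apply Lemma \ref{lde} in \eqref{res}, using the regular kernel $w^2-1$ for the diagonal of the quadratic form. On this event we get
\begin{equation}\label{basic}
G_{ab}/m\prec\psi\ \ (a\ne b),\qquad p^{-1}\tr G^{(a)}-s\prec\psi^2,\qquad \Upsilon_a:=1/G_{aa}+z+s\prec\psi .
\end{equation}
We also have the exact identities
\begin{equation}\label{self}
s^2+zs+1=\frac1p\sum_aG_{aa}\Upsilon_a,\qquad G_{aa}-G_{bb}=G_{aa}G_{bb}(\Upsilon_b-\Upsilon_a).
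\end{equation}
In particular, $\Lambda\le|s/m-1|+O_\prec(\psi)$. Take $L=n^{-1/20}$ and move down a vertical line. As long as $\Lambda\le L$, we can use \eqref{stab} with $\beta=n^{-1/6}$, which gives $\Lambda=O(n^{-1/12})$. By continuity, $\Lambda\prec n^{-1/12}$ on the whole domain.

\emph{Step 3: averaging.} Suppose that $\Lambda\prec L$ on the domain, with $n^{-1/3}\le L\le n^{-1/12}$. Then \eqref{basic} holds unconditionally. By \eqref{res},
\[
\E_a(1/G_{aa})=-z-p^{-1}\tr G^{(a)}-\one\{a\in\cP\}\,t_2^{(a)}/p,
\]
and $t_2^{(a)}/p\prec n^{-1/2}L\le\psi^2$ by Lemma \ref{cov}. So $Z_a=(1-\E_a)(m/G_{aa})$ equals $m\Upsilon_a+O_\prec(\psi^2)$. We claim that, for $a\in T$,
\begin{equation}\label{QT}
\Big(\prod_{b\in T}(1-\E_b)\Big)\frac m{G_{aa}}\prec\psi^{|T|}.
\end{equation}
For $|T|=1$ this has just been shown. Otherwise, let $W$ be the inverse of $(G_{bc}/m)_{b,c\in T}$. Its diagonal entries are $1+O_\prec(L)$ and its other entries are $O_\prec(\psi)$. For $U\subset T\setminus\{a\}$ and $V=T\setminus(U\cup\{a\})$, Schur's complement formula gives
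\[
m/G^{(U)}_{aa}=W_{aa}-W_{aV}(W_{VV})^{-1}W_{Va}.
\]
Expand the inverse around its diagonal. This gives a sum over closed walks from $a$ through $V$, with one off-diagonal factor for each step. In $\sum_U(-1)^{|U|}m/G_{aa}^{(U)}$, only walks that visit all of $T$ survive, so this sum is $O_\prec(\psi^{|T|})$. The operator in \eqref{QT} annihilates the terms with $U\ne\emptyset$, which proves the claim.

Expand $\E|p^{-1}\sum_aZ_a|^{2k}$, and consider a term in which $u$ labels occur exactly once. For each such label $b$, insert $\E_b+(1-\E_b)$ in every factor. The expectation vanishes unless $1-\E_b$ is chosen in some factor other than the one labeled $b$. By \eqref{QT}, the term is $O_\prec(\psi^{2k+u})$. There are $O(p^{k+u/2})$ such terms, and $p^{-1/2}\le\psi$. It follows that $p^{-1}\sum_aZ_a\prec\psi^2$.

Since $G_{aa}-s\prec\psi$ and $s/m\prec1$, identity \eqref{self} now gives
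\begin{equation}\label{quad}
s^2+zs+1\prec\psi^2 .
\end{equation}
By \eqref{stab}, $\Lambda\prec\psi=(n^{-1/3}L)^{1/2}$. Finitely many repetitions bring the exponent arbitrarily close to $-1/3$, so $\Lambda\prec n^{-1/3}$. As $m(z_0)=-1+O(n^{-1/3})$, the first assertion follows.

Finally, take $\eta=n^{-2/3}$ and $\kappa\ge n^{-2/3+\delta}$. By \eqref{stab} and \eqref{quad},
\[
\im s\prec n^{-2/3}\kappa^{-1/2}\le n^{-1/3-\delta/2}.
\]
An eigenvalue at $2+\kappa$ would force $\im s\ge1/(p\eta)\asymp n^{-1/3}$. Together with $\|H\|\prec\sqrt n$, this proves the second assertion.
\end{proof}

\subsection{Replacing one row}
From now on, let
\[
\varepsilon=1/100,\qquad \eta=n^{-2/3-\varepsilon},\qquad \Psi=n^{-1/3+3\varepsilon},
\]
and consider $z$ with $\im z=\eta$ and $|\re z-2|\le n^{-2/3+\varepsilon}$. The spectral theorem gives
\[
|G_{bc}(z)-G_{bc}(z_0)|\le|z-z_0|\Big(1+\frac{|z-z_0|}\eta\Big)\frac{\max_a\im G_{aa}(z_0)}{\im z_0}\prec\Psi .
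\]
Hence, by \eqref{res},
\begin{equation}\label{edge}
G^{(T)}_{bc}=-\delta_{bc}+O_\prec(\Psi),\qquad G_{bc}-G^{(T)}_{bc}\prec\Psi^2 .
\end{equation}
In particular, Lemma \ref{cov} applies with $m=-1$ and $L=\Psi$.

Define $\theta(z)=\sum_j\arg(z-\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $H$ and the arguments lie in $(0,\pi)$. Cramer's rule and interlacing give
\begin{equation}\label{theta}
\theta-\theta^{(a)}=\arg(-1/G_{aa})\prec\Psi .
\end{equation}
Let $\Theta$ be a vector of four such variables, each computed from one matrix of the hybrid pair at one value of $z$.

\begin{Lem}\label{swap}
Let $F:\mathbb R^4\to\mathbb R$ be fixed, smooth and bounded, with bounded derivatives of all orders. Removing one element $a$ from $\cP$ changes $\E F(\Theta)$ by $O_\prec(\Psi^2n^{-1/2})$.
\end{Lem}

\begin{proof}
Call a quantity \emph{negligible} if it is $O_\prec(\Psi^2n^{-1/2})$. This includes $\Psi^4$, $\Psi^3n^{-1/4}$ and $\Psi/n$. The old and new hybrids have the same minors when $a$ is deleted. In this proof, $G$, $\Sigma$ and $t_j$ refer to those minors.

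By \eqref{res} and \eqref{theta}, each coordinate of $\Theta-\Theta^{(a)}$ is $\arg(1+\zeta)$, where $\zeta=\zeta_0+R+D+Q$ and
\begin{align*}
\zeta_0&=z-1+\frac1p\tr G\prec\Psi, & R&=-H_{aa}-\frac1p\sum_b(x_b^2-1)\prec n^{-1/2},\\
D&=\frac1p\sum_b(G_{bb}+1)(x_b^2-1)\prec\Psi n^{-1/2}, & Q&=\frac1p\sum_{b\ne c}G_{bc}x_bx_c\prec\Psi .
\end{align*}
The bounds follow from \eqref{edge} and Lemma \ref{lde}. Expand $F(\Theta)-F(\Theta^{(a)})$ to third order in the real and imaginary parts of the four variables $\zeta$. The remainder is negligible. Each coefficient $\Phi$ is a linear combination of derivatives of $F$ at $\Theta^{(a)}$. Each monomial contains an imaginary part, because $\arg(1+\zeta)=0$ for small real $\zeta$. As $R$ is real, no quadratic term has two factors $R$.

Cubic terms containing $R$ or $D$ are negligible, and so are quadratic terms containing $D$. Terms containing only $\zeta_0$ agree for the two rows. Also $\E_aR=\E_aD=0$, while $\E_aQ$ equals $t_2/p\prec\Psi n^{-1/2}$ for the old row and $0$ for the Gaussian row. Suppressing real and imaginary parts in the products, we are left with terms of the types
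\[
\im Q,\qquad RQ,\qquad QQ,\qquad \zeta_0QQ,\qquad QQQ .
\]

Call a weight $\Phi$ \emph{stable} if $\Phi\prec1$ and $\Phi-\Phi^{(T)}\prec\Psi$ for all bounded $T$. Our coefficients are stable by \eqref{theta}. By \eqref{edge}, they remain stable after multiplication by $\re\zeta_0/\Psi$ or $\im\zeta_0/\Psi$.

\emph{Step 1: the linear term.} Since $\Phi G_{bb}=-\Phi^{(b)}+O_\prec(\Psi)$ and $U_{2,b}\prec\Psi$, formula \eqref{t} gives
\[
\E[\Phi\im t_2]=\frac{\sqrt p}n\sum_{b}\E\big[\Phi^{(b)}\im\E_bU_{2,b}\big]+O_\prec(\sqrt n\,\Psi^2).
\]
Moreover,
\[
\E_bU_{2,b}=\frac np\Big(\mu_3\sum_{c}G^{(b)}_{cc}+t_3^{(b)}\Big),
\]
where both sums run over the remaining labels of $\cP$. By Lemmas \ref{kernel} and \ref{cov}, this has imaginary part $O_\prec(\Psi n^{-1/2})$. Hence $\E[\Phi\im t_2]/p$ is negligible.

\emph{Step 2: a decoupling estimate.} Let $b,c,d_1,\dots,d_r$ be distinct labels in $\cP\setminus\{a\}$, and let $f_1,\dots,f_r$ be regular. For the old row, put
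\[
M^\circ=\E_a\Big[(x_bx_c-\Sigma_{bc})\prod_jf_j(\pi_a,\pi_{d_j})\Big].
\]
By Lemma \ref{tensor}, $\|M^\circ\|_2\prec n^{-(r+2)/2}$. Suppose that $g$ does not depend on $\pi_a$ or the $\pi_{d_j}$, and that $h$ does not depend on $\pi_a,\pi_b,\pi_c$. Given the variables other than $\pi_b,\pi_c$ and the $\pi_{d_j}$, the expectation of $ghM^\circ$ is the covariance of the functions $\hat g$ and $\hat h$ of Lemma \ref{tensor}. Applying \eqref{hat} twice gives
\begin{equation}\label{dec}
\E[ghM^\circ]\prec n^{-1/2}\,n^{-(r+2)/2}\|g\|_2\|h\|_2 .
\end{equation}
Now let $\Phi$ be stable, and let $\Gamma_{bc}$ be the real or imaginary part of $G_{bc}$. Let $\Pi$ be a product of $k\ge0$ such off-diagonal entries, with labels in a bounded set $J$ that contains the $d_j$ but neither $b$ nor $c$. By \eqref{edge},
\[
\Phi\,\Gamma_{bc}\,\Pi=\Phi^{(J)}\Gamma_{bc}^{(J)}\,\Pi^{(bc)}+O_\prec(\Psi^{k+2}).
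\]
Using \eqref{dec} and $n^{-1/2}\le\Psi$, we obtain
\begin{equation}\label{dec2}
\E[\Phi\,\Gamma_{bc}\,\Pi\,M^\circ]\prec\Psi^{k+2}n^{-(r+2)/2}.
\end{equation}

\emph{Step 3: the terms $RQ$.} These have conditional mean zero for the Gaussian row. For the old row we must bound
\[
p^{-2}\sum_{b\ne c}\sum_d\E\big[\Phi\,\Gamma_{bc}\,x_bx_c(x_d'^2-1)\big],
\]
where $x'$ is row $a$ of either matrix. Terms with a label outside $\cP$ vanish. Terms with three distinct labels contribute $O_\prec(p\Psi^2n^{-3/2})$, by \eqref{dec2} with $k=0$ and $r=1$. If $d=b$, then $\E_a[x_b(x_b'^2-1)x_c]$, as a function of $\pi_c$, is the operator $w$ applied to a function of norm $O_\prec(1)$. Its $L^2$ norm is therefore $O_\prec(1/n)$. These terms, and likewise those with $d=c$, contribute $O_\prec(\Psi/n)$. All of this is negligible.

\emph{Step 4: products of $j=2$ or $3$ factors $Q$.} Let $\Phi$ be a stable weight. Expand the product according to which labels coincide. Each pattern is a loopless multigraph with $j$ edges, and its vertices receive distinct labels. Suppose that it has $v$ vertices, of which $l$ are leaves. Its term vanishes unless the row is the old one and all leaves lie in $\cP$, or else $l=0$. By Lemma \ref{tensor}, its total contribution is
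\begin{equation}\label{triv}
O_\prec(\Psi^jp^{v-j}n^{-l/2}).
\end{equation}
If some vertex has degree at least three, then $v\le j+(l-1)/2$, and \eqref{triv} is negligible for both rows. Otherwise the graph is a union of paths and cycles, and \eqref{triv} is $O_\prec(\Psi^j)$.

At each vertex $b$ of degree two, split the factor $x_bx_b'$ into its mean and its centered part. A centered part is either Gaussian, in which case the term vanishes, or a regular kernel, in which case Lemma \ref{tensor} improves \eqref{triv} by $n^{-1/2}$. By Lemma \ref{kernel}(b), the mean is within $O(1/n)$ of its Gaussian value. That value is $1$ if the two edges belong to the same matrix and $0$ otherwise. Up to negligible errors, we may thus replace every such factor by its Gaussian value.

Graphs without leaves now contribute equally for the two rows. It remains to bound the graphs with leaves for the old row. As $j\le3$, such a graph is a single path or has an isolated edge.

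A single path contributes either zero or
\[
p^{-j}\E[\Phi\tr(\Gamma_1\cdots\Gamma_j\Sigma)]+O_\prec(\Psi^j/n).
\]
Here the $\Gamma_i$ are real or imaginary parts of resolvents with their diagonals removed, and the error comes from allowing labels to coincide. The trace is at most $\|\Sigma\|\prod_i\|\Gamma_i\|_F$ in absolute value, and $\|\Gamma_i\|_F\prec p\Psi$. By Lemma \ref{cov}, this contribution is negligible.

If $\{b,c\}$ is an isolated edge, write $x_bx_c=\Sigma_{bc}+(x_bx_c-\Sigma_{bc})$. For the first part, sum $\Gamma_{bc}\Sigma_{bc}$ over all $b,c$ different from the other labels. The result is the real or imaginary part of $t_2$, up to $O_\prec(\Psi)$. It is therefore $O_\prec(\sqrt n\,\Psi)$, which improves \eqref{triv} by $n^{-1/2}$. For the second part, \eqref{dec2} improves \eqref{triv} by a factor $\Psi$. (If there are no other leaves, this part vanishes.) The resulting bound is $O_\prec(\Psi^4)$ for both $QQQ$ and $\zeta_0QQ$.

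\emph{Step 5: two disjoint edges.} Only one contribution to $QQ$ is left. To handle it we must show that
\begin{equation}\label{last}
\E[\Phi\,\Gamma_{bc}\Gamma'_{de}M^\circ]\prec\Psi^2n^{-5/2},
\end{equation}
where $M^\circ$ is the covariance of $x_bx_c$ and $x_d'x_e'$ under $\E_a$, and $\Phi$ is a smooth function of $\Theta^{(a)}$.

We expand one order further. By \eqref{edge} and \eqref{theta}, the change in $\Theta^{(a)}$ caused by deleting $b,c$ is altered by only $O_\prec(\Psi^2)$ if $d,e$ are deleted first. Taylor's formula and \eqref{res} give
\begin{align*}
\Phi&=\Phi^{(de)}+\big(\Phi^{(bc)}-\Phi^{(bcde)}\big)+O_\prec(\Psi^2),\\
\Gamma_{bc}&=\Gamma^{(de)}_{bc}+\big(\Gamma^{(e)}_{bc}-\Gamma^{(de)}_{bc}\big)+\big(\Gamma^{(d)}_{bc}-\Gamma^{(de)}_{bc}\big)+O_\prec(\Psi^3),
\end{align*}
and similarly for $\Gamma'_{de}$. The bracket in the first line is $O_\prec(\Psi)$, and those in the second are $O_\prec(\Psi^2)$. Multiplying out, we find three kinds of terms in $\Phi\Gamma_{bc}\Gamma'_{de}$.

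The first kind are products to which \eqref{dec} applies, and they satisfy \eqref{last}. The second kind are errors $O_\prec(\Psi^4)$, which contribute $O_\prec(\Psi^4n^{-2})$. The third kind consists of four terms which, up to symmetry, equal $gh$ with
\[
g=\Phi^{(bcde)}\big(\Gamma^{(e)}_{bc}-\Gamma^{(de)}_{bc}\big)\prec\Psi^2,\qquad h=\Gamma'^{(bc)}_{de}\prec\Psi .
\]
Condition on everything except $\pi_b,\pi_c,\pi_e$. Then $g$ depends only on $(\pi_b,\pi_c)$ and $h$ only on $\pi_e$. If $w'$ is the kernel of $x'$, the conditional expectation of $ghM^\circ$ is
\[
\E_\pi\big[(\hat g(\pi)-\E\hat g)\,w'(\pi,\pi_d)\,\hat h(\pi)\big].
\]
We have $w'\prec1$ and $\|\hat g-\E\hat g\|_2\prec n^{-5/4}\|g\|_2$, while $\|\hat h\|_2\le\|w'\|_\circ\|h\|_2\le C\|h\|_2/n$. Hence $\E[ghM^\circ]\prec\Psi^3n^{-9/4}$. Since $\Psi\le n^{-1/4}$, this proves \eqref{last} and the lemma.
\end{proof}

\subsection{Completion of the proof}
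Put $r=n^{-2/3+\varepsilon/10}$, $\ell=n^{-2/3-\varepsilon/2}$ and $y_*=2+2r$. For $|y-2|\le r$, define
\[
N(y)=\frac{\theta(y+i\eta)-\theta(y_*+i\eta)}{\pi}=\sum_j\frac1\pi\int_y^{y_*}\frac{\eta\,dt}{(t-\lambda_j)^2+\eta^2},
\]
where $\pi$ now denotes the number. By Lemma \ref{local}, $\lm\le2+r$ with high probability, and
\[
\sum_j|\lambda_j-z_0|^{-2}=\frac{\im\tr G(z_0)}{\im z_0}\prec n^{4/3}.
\]
Eigenvalues farther than $10r$ from $2$ therefore contribute $O_\prec(\eta rn^{4/3})=O_\prec(n^{-9\varepsilon/10})$ to $N(y)$. There are $O_\prec(n^{\varepsilon/5})$ other eigenvalues. If such an eigenvalue is at distance at least $\ell$ from both $y$ and $y_*$, its contribution is $\one\{y<\lambda_j<y_*\}+O(n^{-\varepsilon/2})$. Every contribution lies in $[0,1]$. Thus, for $y=2+O(n^{-2/3})$, with high probability
\[
N(y+\ell)-\tfrac13\le\#\{j:\lambda_j>y\}\le N(y-\ell)+\tfrac13 .
\]
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Then, with high probability,
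\begin{equation}\label{sand}
\chi(N(y-\ell))\le\one\{\lm\le y\}\le\chi(N(y+\ell)).
\end{equation}

Put $y_i=2+x_ip^{-2/3}$, and let $N_i$ refer to the $i$th matrix. Apply Lemma \ref{swap} $p$ times to the product $\chi(N_1(y_1+\ell))\chi(N_2(y_2+\ell))$, passing from $\cP=\{1,\dots,p\}$ to $\cP=\emptyset$. The total error is $O_\prec(n^{-1/6+6\varepsilon})=o(1)$. Using \eqref{sand} at both ends, we get
\[
P\big(\lm(H_1)\le y_1,\ \lm(H_2)\le y_2\big)\le\prod_{i=1}^2P\big(\lm(\mathrm{GOE})\le y_i+2\ell\big)+o(1).
\]
The reverse inequality, with $y_i-2\ell$, follows in the same way. Finally, $p^{2/3}\ell\to0$, and $p^{2/3}(\lm(\mathrm{GOE})-2)$ converges to the continuous distribution $F_1$ \cite{tw}. This proves Lemma \ref{pair}. \qed

\end{document}
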